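\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\one}{{\bf 1}}
\newcommand{\HH}{{\cal H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\prf}[1]{\medskip\noindent{\it #1.}}
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}
\title{Removing the noise dressing of hierarchical factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how many records are needed to
remove the sampling noise from a hierarchical factor model of $N$ variables.
Each factor acts with a common loading on one of a family of nested groups,
and the records are independent with bounded kurtosis. When the groups are
known and nested to depth $h$, a sample of size $\eps^{-2}\min(h,1/\eps)$
times a power of $\log N$ gives every eigenvalue, and the variance of every
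linear combination, to relative error $\eps$. No condition is placed on the
number or the strength of the factors. For estimating all these variances
with small $\eps$, the sample size is optimal within a factor
$O(\log^{5/2}N)$ for every hierarchy. When the groups are unknown the same
task needs order $N/\eps^2$ records. Nevertheless, for Gaussian records the
single linkage filter recovers the spectral density of any hierarchical
correlation matrix once the sample size is much larger than $\log N$.
\end{abstract}
\maketitle

Large collections of variables are often organized in nested groups. Stocks
fall into industries and sectors, and species into clades. A natural model
for such data attaches one factor to each group. Lillo and Mantegna
\cite{lm} included these hierarchical models in their study of noise
dressing. They were developed further in Ref.~\cite{tlm}, and in
phylogenetics they are known as Brownian motion tree models \cite{fels}.
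A {\it hierarchy} $\HH$ is a family of nonempty subsets of $\{1,\dots,N\}$,
$N\ge2$, called groups, any two of which are nested or disjoint. It contains
the whole set and all the singletons. Its {\it depth} $h$ is the largest
number of groups, other than singletons, that contain the same variable. The
model is
\begin{equation}
x_i(t)=\sum_{v\in\HH,\ v\ni i}\gamma_v f_v(t),\qquad t=1,\dots,T,
\end{equation}
where the factors $f_v$ are uncorrelated, with zero mean and unit variance.
The factors of the singletons are the idiosyncratic noise terms, and we
assume $\gamma_{\{i\}}\neq0$. A loading is the same for all the members of
its group, which is the degenerate case in the terminology of
Ref.~\cite{lm}. If $\one_v$ is the indicator vector of $v$, the covariance
matrix is
\begin{equation}\label{model}
C=\sum_{v\in\HH}w_v\one_v\one_v^{\top},\qquad w_v=\gamma_v^2\ge0 .
\end{equation}
We call any matrix of this form {\it hierarchical} on $\HH$, and the numbers
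$w_v$ its weights.

Reference \cite{lm} computes how a finite sample distorts the spectrum of
such a matrix. In this letter we ask when the distortion can be undone. We
look for an estimate $\tilde C$ such that
\begin{equation}\label{goal}
(1-\eps)\,C\preceq\tilde C\preceq(1+\eps)\,C ,
\end{equation}
where $A\preceq B$ means that $B-A$ is positive semidefinite. Under
Eq.~(\ref{goal}) every eigenvalue, in the high and in the low part of the
spectrum, is correct to relative error $\eps$. So is the variance
$b^{\top}Cb$ of every portfolio $b$, even one chosen after seeing the data.
In particular, minimizing $b^{\top}\tilde Cb$ under any constraints gives a
true variance within a factor $(1+\eps)/(1-\eps)$ of the optimum. The sample
matrix cannot satisfy Eq.~(\ref{goal}) with $\eps<1$ when $T<N$, because it
is singular.

The $T$ records are independent and identically distributed, and we consider
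two settings.

(A) The records have zero mean and covariance matrix $C$, and
$\E(b^{\top}x)^4\le\kappa\,(b^{\top}Cb)^2$ for all $b$ and a known $\kappa$.
Independent factors with bounded fourth moments are an example.

(B) The records are Gaussian with unknown means and unknown positive
variances, and $C$ is their correlation matrix.

We write $c$ for positive constants, which depend at most on $\kappa$ and
may change from line to line. Our main result is the following.

\stm{Theorem 1} {\it Assume (A) or (B). Let $\HH$ be a known hierarchy of
depth $h$, and let $0<\eps<1$. If
\begin{equation}\label{T0}
T\ge T_0=c\left[\frac{\min(h,1/\eps)}{\eps^2}+\log N\right]\log^{5/2}N ,
\end{equation}
then one can construct a matrix $\tilde C$, hierarchical on $\HH$, that
satisfies Eq.~(\ref{goal}) with probability at least $1-N^{-3}$. The
construction solves $O(\log N)$ linear programs, each with fewer than $2N$
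unknowns and $O(N^2)$ constraints.}
\medskip

The model may have $N-1$ common factors, far more than the number of
records, and its condition number is arbitrary. Theorem 2 shows that in
setting (A), for small $\eps$, Eq.~(\ref{T0}) is optimal within a factor
$c\log^{5/2}N$ for every hierarchy. Thus, up to logarithms, the best error
is $\min(\sqrt{h/T},T^{-1/3})$. Theorems 3 and 4 describe what is lost and
what survives when the groups are unknown.

Random matrix theory describes the dressing when $T$ is proportional to $N$
\cite{lm,rmt}, and leads to filters that correct the eigenvalues while
keeping the sample eigenvectors \cite{bun}. The spectral density of a general
bounded covariance matrix can be estimated with $T\ll N$ \cite{kong}, but
with a sample size that is a power of $N$. Filters based on hierarchical
clustering \cite{mst,kl} have been assessed mostly on data and simulations;
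see Ref.~\cite{valeyre} for a recent review. For the model (\ref{model})
with known groups, the maximum likelihood estimate exists from a single
record \cite{truell}, while the guarantee of Ref.~\cite{zur} for computing
it needs $T$ larger than a multiple of $N$. Logarithmic sample sizes in
operator norm are known for matrices invariant under a large permutation
group \cite{shah}, an assumption which here forces many weights to be equal.
The bounds of Ref.~\cite{fan} for factor models control the relative error
on average over directions, and Ref.~\cite{armstrong} treats a different
class, with hierarchical low rank structure. Approximations of the form
(\ref{goal}) within a known cone of matrices have been obtained from
matrix-vector products \cite{jambulapati}, which a sample does not provide.
We know of no earlier result that gives Eq.~(\ref{goal}) with $T\ll N$ for
arbitrary hierarchies and weights.

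We first recall a fact that is used throughout. A hierarchical matrix $A$
with positive weights on the singletons is strictly ultrametric. By the
theorem of Mart\'{\i}nez, Michon and San Mart\'{\i}n \cite{mms}, its inverse
has nonpositive off-diagonal entries and nonnegative row sums. Let
$e_1,\dots,e_N$ be the coordinate vectors and put $e_0=0$. The theorem then
reads
\begin{equation}\label{lap}
A^{-1}=\sum_{0\le i<j\le N}k_{ij}\,(e_i-e_j)(e_i-e_j)^{\top},
\qquad k_{ij}\ge0 .
\end{equation}
With the notation $d_{ij}(B)=(e_i-e_j)^{\top}B(e_i-e_j)$, it follows that
\begin{equation}\label{trace}
\tr(A^{-1}B)=\sum_{i<j}k_{ij}\,d_{ij}(B),\qquad
\sum_{i<j}k_{ij}\,d_{ij}(A)=N .
\end{equation}

In Theorem 1 the data are used only to measure the variances of portfolios
fixed in advance. We do this by the standard device of taking a median over
blocks \cite{mom}.

\stm{Lemma 1} {\it Assume (A) or (B), and let $0<\tau,\xi<1$. Given $m$
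vectors $b$, a sample of $c\tau^{-2}\log(2m/\xi)$ records yields numbers
$q(b)$ such that, with probability at least $1-\xi$, all of them satisfy
$|q(b)-b^{\top}Cb|\le\tau\,b^{\top}Cb$.}

\prf{Proof} It is enough to find, from a block of $n+1\ge4$ records, a
statistic $q_0$ with
\begin{equation}\label{block}
\E|q_0-b^{\top}Cb|\le c\,n^{-1/2}\,b^{\top}Cb .
\end{equation}
Indeed, for $n\ge c\tau^{-2}$ each block is accurate with probability at
least $3/4$. By Hoeffding's inequality the median over $c\log(2m/\xi)$ blocks
then fails with probability at most $\xi/m$.

In setting (A) we take for $q_0$ the average of $(b^{\top}x)^2$. In setting
(B) we take $q_0=b^{\top}\hat Cb$, where $\hat C$ is the sample correlation
matrix of the block. It has the law of $|\sum_ib_iz_i/|z_i||^2$, where the
$z_i\in\mathbb{R}^n$ are centered and jointly Gaussian with
$\E z_iz_j^{\top}=C_{ij}I$. The function $\Phi(z)=z/|z|-z/\sqrt n$ is odd, so
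its Hermite expansion gives
$\E\,\Phi(z_i)\cdot\Phi(z_j)=\sum_{k\ge1}a_kC_{ij}^k$ with $a_k\ge0$ and
\[
\sum_kka_k=\E\|\nabla\Phi\|_F^2
=(n-1)\,\E\left(|z|^{-1}-n^{-1/2}\right)^2+\frac1n\le\frac5n .
\]
Here $\|\cdot\|_F$ is the Frobenius norm, and we used
$\E|z|^{-2}=1/(n-2)$ and $\E|z|^{-1}\ge n^{-1/2}$. Put
$W_v=\sum_{u\supseteq v}w_u\le1$. The matrix with entries $C_{ij}^k$ is
hierarchical with weights $W_v^k-(W_v-w_v)^k\le kw_v$, so it is
$\preceq kC$. Hence $\E|\sum_ib_i\Phi(z_i)|^2\le(5/n)\,b^{\top}Cb$. Since
$|\sum_ib_iz_i|^2/n$ has the law of $b^{\top}Cb\,\chi^2_n/n$,
Eq.~(\ref{block}) follows from the Cauchy--Schwarz inequality. \done

The central step is deterministic. It states that $O(N^2)$ well chosen
portfolios control all the others. We call a hierarchy binary if every group
$u$ other than a singleton is the disjoint union of two groups $u'$ and
$u''$, which we label so that $|u'|\ge|u''|$.

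\stm{Lemma 2} {\it Let $M$ be hierarchical on a binary hierarchy of depth
$h'$, with all its weights $m_v$ positive. There is a set of $O(N^2)$ test
vectors, computable from $M$, with the following property. Let $C$ and $C'$
be hierarchical on the same hierarchy, with $C\preceq M$, and let
$0<\tau\le1$. If $|b^{\top}(C-C')b|\le\tau\,b^{\top}Mb$ for every test
vector $b$, then
\begin{equation}\label{key}
-\eta M\preceq C-C'\preceq\eta M,\qquad
\eta=c\min\left(\tau\sqrt{h'},\ \tau^{2/3}\sqrt{\log N}\right).
\end{equation}}

\prf{Proof} In this proof norms and orthogonality refer to the inner product
$\langle a,b\rangle=a^{\top}Mb$. We write $b(v)=\sum_{i\in v}b_i$ and
\[
D(a,b)=a^{\top}(C-C')b=\sum_v\delta_v\,a(v)b(v),\qquad\delta_v=w_v-w_v' .
\]

We begin with a basis adapted to $M$, formed by Felsenstein's contrasts
\cite{fels}. For a singleton $v=\{i\}$ put $p_v=e_i$ and $r_v=m_v$. For the
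other groups put
\[
\rho_u=r_{u'}+r_{u''},\quad
p_u=\frac{r_{u''}p_{u'}+r_{u'}p_{u''}}{\rho_u},\quad
r_u=m_u+\frac{r_{u'}r_{u''}}{\rho_u},\quad
\psi_u=\frac{p_{u'}-p_{u''}}{\sqrt{\rho_u}} .
\]
The vector $p_u$ is positive on $u$, vanishes elsewhere, and has sum one.
Also $\psi_u(v)=0$ unless $v\subsetneq u$. By induction from the singletons,
every vector $b$ satisfies
\begin{equation}\label{harm}
\sum_{v\subseteq u}m_v\,p_u(v)b(v)=r_u\,b(u),\qquad\text{and hence}\qquad
\langle\psi_u,b\rangle=\frac{r_{u'}b(u')-r_{u''}b(u'')}{\sqrt{\rho_u}} .
\end{equation}
Say that $b$ is {\it balanced} on $u$ if its restriction to $u$ is
$b(u)p_u$. It is then balanced on all the subgroups of $u$. By
Eq.~(\ref{harm}), $\psi_u$ has norm one and is orthogonal to every vector
balanced on $u$. Now $\psi_v$ is balanced on $u$ unless $v\subseteq u$. The
normalization $\psi_0$ of $p_{\{1,\dots,N\}}$ is balanced on every group.
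Therefore $\psi_0$ and the $N-1$ vectors $\psi_u$ form an orthonormal basis.

Let $y_u=M^{-1}\one_u$, so that $\langle y_u,b\rangle=b(u)$. This vector is
orthogonal to $\psi_v$ for $v\subseteq u$. It is therefore balanced on $u$,
and $y_u(u)=\|y_u\|^2$. For $v\subsetneq u$ define
$z_{uv}=y_v/p_u(v)-y_u$. From Eq.~(\ref{harm}) we get
\begin{equation}\label{child}
z_{uu'}=\frac{\sqrt{\rho_u}}{r_{u''}}\,\psi_u .
\end{equation}
The test vectors are the basis vectors, the vectors $y_u$, and the vectors
$z_{uv}/\|z_{uv}\|\pm y_u/\|y_u\|$. By polarization the hypothesis gives
\begin{equation}\label{test}
|D(z_{uv},y_u)|\le\tau\,\|z_{uv}\|\,\|y_u\| .
\end{equation}

Next we expand $D$ in the basis. Put $\beta_u=D(\psi_u,p_u)$. If $b$ is
balanced on $u$, then $D(\psi_u,b)=\beta_u\,b(u)$. Moreover
$D(\psi_u,\psi_v)=0$ for disjoint groups, and only $\psi_0$ and the $\psi_v$
with $v\supsetneq u$ can have a nonzero sum on $u$. For an arbitrary vector
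$b$, with coordinates $\hat b_u=\langle b,\psi_u\rangle$, we obtain
\[
D(b,b)=\hat b_0^2D(\psi_0,\psi_0)+\sum_u\hat b_u^2D(\psi_u,\psi_u)
+2\sum_u\hat b_u\,\beta_u\,b(u).
\]
This is the splitting into a diagonal part and paraproducts that is used in
dyadic harmonic analysis \cite{ahmtt}. It implies
\begin{equation}\label{split}
|D(b,b)|\le\tau\|b\|^2+2\|b\|\sqrt{S(b)},\qquad
S(b)=\sum_u\beta_u^2\,b(u)^2 .
\end{equation}

To bound $S(b)$ we need one consequence of Eq.~(\ref{lap}), applied to $M$.
If the vectors $x_a$ have disjoint supports, then for each pair $i,j$ at
most two of the numbers $(e_i-e_j)^{\top}x_a$ are nonzero. Hence
$\|\sum_aM^{-1}x_a\|^2\le2\sum_a\|M^{-1}x_a\|^2$. Suppose now that the
groups $u_a$ are disjoint and that $P_a$ is the orthogonal projection on the
span of some vectors $y_v$ with $v\subseteq u_a$. Then
$\sum_a\|P_ab\|^2=\langle b,\sum_aP_ab\rangle
\le\|b\|(2\sum_a\|P_ab\|^2)^{1/2}$, that is,
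\begin{equation}\label{bessel}
\sum_a\|P_ab\|^2\le2\|b\|^2 .
\end{equation}

The bound for shallow hierarchies is now immediate. Equations (\ref{child})
and (\ref{test}) give $|\beta_u|\le\tau/\|y_u\|$, so that
$\beta_u^2b(u)^2\le\tau^2\langle b,y_u/\|y_u\|\rangle^2$. The groups other
than singletons form $h'$ generations of disjoint sets. By
Eq.~(\ref{bessel}) we have $S(b)\le2h'\tau^2\|b\|^2$, which gives the first
bound in Eq.~(\ref{key}).

The bound that does not depend on the depth uses the sign of the weights.
Consider a path $u_1\supset u_2\supset\dots\supset u_{n+1}$ with
$u_{j+1}=u_j'$, and abbreviate the subscript $u_j$ by $j$. Put
\[
p=p_1,\qquad\mu_j=p(u_j),\qquad G_j=y_j/\mu_j,\qquad s_j=\|G_j\|^2 .
\]
Then $\mu_{j+1}=(1-\alpha_j)\mu_j$ with $\alpha_j=r_{j+1}/\rho_j$, and
$G_k-G_i=z_{u_iu_k}/\mu_i$ for $i<k$. By Eq.~(\ref{child}),
\[
G_{j+1}-G_j=g_j\psi_j,\qquad g_j=\frac1{\mu_{j+1}\sqrt{\rho_j}} .
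\]
Since $G_1$ is orthogonal to all the $\psi_j$, we have $s_{j+1}=s_j+g_j^2$.
Since $y_i$ is balanced on $u_i$,
\begin{equation}\label{restr}
G_i=s_i\,p\quad\text{on }u_i .
\end{equation}
Define $\phi_j=\mu_j\beta_j/g_j$. For $j\ge i$, Eq.~(\ref{restr}) gives
$D(\psi_j,G_i)=s_ig_j\phi_j$. The test (\ref{test}) for the pair $u_i,u_k$
thus becomes
\begin{equation}\label{interval}
\Big|\sum_{j=i}^{k-1}g_j^2\phi_j\Big|\le\tau\sqrt{\frac{s_k-s_i}{s_i}} .
\end{equation}

Equation (\ref{interval}) bounds the averages of $\phi$ over intervals. We
now show that $\phi$ cannot oscillate much. If $A$ is hierarchical with
weights $a_v$, then Eq.~(\ref{restr}) and $a_v\ge0$ give
$\sum_{v\subseteq u_i}a_vp(v)^2\le G_i^{\top}AG_i/s_i^2$. We apply this to
$A=M$ and to $A=C+C'$. In the second case $G_i^{\top}AG_i\le3s_i$, because
$C\preceq M$ and $y_i$ is a test vector. We find
\begin{equation}\label{mass}
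\mu_i^2r_i\le\frac1{s_i},\qquad
\sum_{v\subseteq u_i}|\delta_v|\,p(v)^2\le\frac3{s_i} .
\end{equation}
The sequence $F_j=\sum_{v\subseteq u_{j+1}}\delta_vp(v)^2$ therefore has
total variation at most $3/s_i$ on the indices $j\ge i$.

To compare $\phi$ with $F$, put $E_u=\sum_{v\subseteq u}\delta_vp_u(v)^2$.
For $u=u_j$ the definitions give
\[
D(\psi_j,\psi_j)=\frac{E_{u'}+E_{u''}}{\rho_j},\qquad
\sqrt{\rho_j}\,\beta_j=(1-\alpha_j)E_{u'}-\alpha_jE_{u''}
=E_{u'}-r_{j+1}D(\psi_j,\psi_j).
\]
Multiplying the last identity by $\mu_{j+1}^2$, we get
\[
(1-\alpha_j)\phi_j=F_j-\mu_{j+1}^2r_{j+1}D(\psi_j,\psi_j).
\]
By Eq.~(\ref{mass}) the last term is at most $\tau/s_{j+1}$ in absolute
value. The same equation gives
$\alpha_j=\mu_{j+1}^2r_{j+1}g_j^2\le g_j^2/s_{j+1}$. Together with
Eq.~(\ref{interval}) for the single index $j$, this yields
$|\alpha_j\phi_j|\le\tau g_j/(s_{j+1}\sqrt{s_j})\le\tau/s_j$. Hence
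\begin{equation}\label{close}
|\phi_j-F_j|\le2\tau/s_j .
\end{equation}

Let $s$ be an integer power of two and $J_s=\{j\le n:s\le s_j<2s\}$. We claim
that
\begin{equation}\label{dyadic}
\sum_{j\in J_s}g_j^2\phi_j^2\le30\,\tau^{4/3}/s .
\end{equation}
The argument is the usual one for functions of bounded variation in
nonparametric regression \cite{nem}. The last index of $J_s$ contributes at
most $\tau^2/s$, by Eq.~(\ref{interval}). The other indices have
$\sum g_j^2\le s$. We divide them greedily into at most $1+3\tau^{-2/3}$
runs of consecutive indices, on each of which the oscillation of $F$ is at
most $\tau^{2/3}/s$. By Eq.~(\ref{close}) the oscillation of $\phi$ on a run
is at most $5\tau^{2/3}/s$. Separating the weighted mean of $\phi$ on a run
$I$, which is bounded by Eq.~(\ref{interval}), we obtain
\[
\sum_{j\in I}g_j^2\phi_j^2\le\frac{\tau^2}s
+\frac{25\tau^{4/3}}{s^2}\sum_{j\in I}g_j^2 .
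\]
Summing over the runs proves Eq.~(\ref{dyadic}).

The contribution of the path to $S(b)$ is
$\sum_{j\le n}g_j^2\phi_j^2\langle b,G_j\rangle^2$. Let $f$ be the step
function equal to $\langle b,G_1\rangle/s_1$ on $(0,s_1)$, to
$\langle b,\psi_j\rangle/g_j$ on $(s_j,s_{j+1})$, and to zero beyond
$s_{n+1}$. Then $\langle b,G_j\rangle=\int_0^{s_j}f$ and
$\int f^2=\|Pb\|^2$, where $P$ projects on the span of $y_1,\dots,y_{n+1}$.
For $j\in J_s$ the Cauchy--Schwarz inequality gives
$\langle b,G_j\rangle^2\le2\sqrt{2s}\int_0^{2s}\sqrt x\,f(x)^2dx$. By
Eq.~(\ref{dyadic}) the path contributes at most
\[
30\,\tau^{4/3}\int_0^\infty f(x)^2\sum_{s\ge x/2}2\sqrt{2x/s}\;dx
\le420\,\tau^{4/3}\|Pb\|^2 ,
\]
where the sum runs over the powers of two.

Finally, the maximal paths of this kind partition the hierarchy. Define the
level of a path as the number of steps $u\to u''$ that lead from the whole
set to its first group. Each such step at least halves the size of the group,
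so there are at most $1+\log_2N$ levels. Paths of the same level start from
disjoint groups. Equation (\ref{bessel}) then gives
$S(b)\le840(1+\log_2N)\tau^{4/3}\|b\|^2$. With Eq.~(\ref{split}) this is the
second bound in Eq.~(\ref{key}). \done

Lemma 2 measures the error against a known matrix $M\succeq C$. We now start
from a crude $M$ and shrink it until it is comparable with $C$. Recursive
preconditioning of this kind has been used in other problems
\cite{precond,jambulapati}.

\prf{Proof of Theorem 1} By inserting groups of weight zero we refine $\HH$
to a binary hierarchy of depth $h'\le h\lceil\log_2N\rceil$. For each of its
$2N-1$ groups let
\[
\ell_v=\min\{d_{ij}(C):\ i\in v,\ j\in\{0,\dots,N\}\setminus v\}>0 .
\]
Equation (\ref{model}) gives $\ell_v\ge w_v$. By Eq.~(\ref{lap}),
$\one_v^{\top}C^{-1}\one_v$ is the sum of $k_{ij}$ over the pairs separated
by $v$, and this is at most $N/\ell_v$ by Eq.~(\ref{trace}). Hence
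$\ell_v\one_v\one_v^{\top}\preceq NC$. We measure all the $d_{ij}(C)$ to
relative error $1/2$ with Lemma 1, and take for $m_v$ twice the resulting
estimate of $\ell_v$. Then $\ell_v\le m_v\le3\ell_v$, and the matrix $M_0$
with these weights satisfies $C\preceq M_0\preceq6N^2C$.

Given $M\succeq C$ with positive weights and $0<\eta<1$, a {\it round}
proceeds as follows. On fresh records we measure the test vectors of $M$ to
relative error $\tau/2$. We then find nonnegative weights on $\HH$ whose
matrix $C'$ satisfies
\[
|b^{\top}C'b-q(b)|\le\tfrac{\tau}{2}\,b^{\top}Mb
\quad\text{for every test vector }b .
\]
This is a linear program. If the measurements are accurate, $C$ is a
solution, and every solution meets the hypothesis of Lemma 2. We obtain
$-\eta M\preceq C-C'\preceq\eta M$ by choosing
$\tau^{-2}=c\min(\eta^{-2}h\log N,\ \eta^{-3}\log^{3/2}N)$. With a failure
probability equal to any fixed power of $1/N$, a round therefore costs at
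most $c\,\eta^{-2}\min(h,1/\eta)\log^{5/2}N$ records.

We perform a round with $M=M_k$ and $\eta=1/4$, and put $M_{k+1}=C'+M_k/4$.
This matrix has positive weights and satisfies
\[
C\preceq M_{k+1}\preceq C+M_k/2 .
\]
After $k=\lceil\log_2(6N^2)\rceil$ rounds we have
$M_k\preceq2C+2^{-k}M_0\preceq3C$. A last round with $\eta=\eps/3$ returns a
matrix $\tilde C=C'$ that satisfies Eq.~(\ref{goal}). Adding the costs and
the failure probabilities of the rounds gives the theorem. \done

We turn to the converse, which shows that the dependence on the depth and
the exponent $3$ of $1/\eps$ belong to the problem.

\stm{Theorem 2} {\it Let $\HH$ be any hierarchy of depth $h$, and let
$0<\eps\le1/100$. Suppose that an estimator satisfies Eq.~(\ref{goal}) with
probability at least $3/4$ for every centered Gaussian model on $\HH$. Then
\begin{equation}\label{lower}
T\ge c\,\eps^{-2}\left[\min(h,1/\eps)+\log N\right].
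\end{equation}
For the fully nested hierarchy, whose groups are the sets $\{j,\dots,N\}$
and the singletons, the bound $T\ge c\,\eps^{-2}\min(h,1/\eps)$ holds even
if the variances are known to be one.}

\prf{Proof} Put $\theta=25\eps$. Consider $L\ge2$ covariance matrices between
$I/2$ and $3I/2$ whose differences have operator norm larger than $3\eps$
and Frobenius norm at most $2\theta$. An estimate that satisfies
Eq.~(\ref{goal}) identifies the true one. The Kullback--Leibler divergence
between the laws of the sample under two of them is at most $cT\theta^2$.
Fano's inequality, or Pinsker's when $L$ is small \cite{massart}, gives
\begin{equation}\label{fano}
T\ge c\,\eps^{-2}\log L .
\end{equation}
The $N$ matrices $I+\theta e_ie_i^{\top}$ give the second term of
Eq.~(\ref{lower}).

For the first term we use the Varshamov--Gilbert bound \cite{massart}: the
cube $\{0,1\}^m$ contains at least $e^{m/8}$ words $\omega$, any two of
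which differ in at least $m/4$ places. Consider first the fully nested
hierarchy on $n=h+1$ variables. Its correlation matrices have off-diagonal
entries $C_{ij}=a_{\min(i,j)}$, with $0\le a_1\le\dots\le a_{n-1}<1$. Put
\[
m=\min\left(\lfloor n/2\rfloor,\lfloor1/(4\theta)\rfloor\right),\qquad
l=\lfloor n/(2m)\rfloor ,
\]
so that $n/4\le ml\le n/2$. Divide the first $ml$ indices into $m$
consecutive cells of length $l$. Set $a_i=\theta(k+\omega_k)/n$ in the $k$th
cell, and $a_i=\theta(m+1)/n$ for $i>ml$. This sequence is nondecreasing,
and the resulting matrix is within $\theta(m+1)\le1/2$ of $I$ in operator
norm. The difference of two such matrices has Frobenius norm at most
$\theta$. Its block with rows $i\le ml$ and columns $j>ml$ has rank one and
norm at least
\[
\frac{\theta}{n}\sqrt{\frac{ml}{4}\cdot\frac n2}
\ge\frac{\theta}{\sqrt{32}}>3\eps .
\]
Equation (\ref{fano}) gives $T\ge c\,\eps^{-2}m$, as required.

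In a general hierarchy choose a chain
$u_1\supsetneq\dots\supsetneq u_{h+1}$ that ends in a singleton. Select the
variable in $u_{h+1}$ and one variable in each $u_j\setminus u_{j+1}$. Put
the weights of the preceding models on the chain and on the selected
singletons. Give the other singletons a weight $W$, and all remaining groups
the weight zero. If the unselected variables are divided by $\sqrt W$, the
covariance matrix tends as $W\to\infty$ to the direct sum of the preceding
one and an identity. The divergences therefore tend to their former values.
Since Eq.~(\ref{goal}) passes to principal submatrices, the same bound
follows. \done

The nonnegativity of the weights is essential in Theorem 1. If weights of
both signs were allowed, the sequence $a_i$ would not have to be monotone. We
could then take $a_i=\theta\omega_i/n$ for $i\le n/2$ and $a_i=0$ otherwise,
and the fully nested hierarchy would need $T\ge cN/\eps^2$. The linear
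structure of the block matrices alone does not remove the noise.

The last case we consider is that of unknown groups. For the accuracy
(\ref{goal}), the cost of not knowing them is the logarithm of the number of
possibilities.

\stm{Theorem 3} {\it (a) Assume (A) or (B), let $0<\eps<1$, and let $\HH$
belong to a known list of $L$ hierarchies of depth at most $h$. Then
$c\,(T_0+\eps^{-2}\log L)$ records suffice for Eq.~(\ref{goal}) with
probability at least $1-N^{-2}$.

(b) Let $\eps\le1/100$ and $2\le L\le e^{N/24}$. There is a list of $L$
hierarchies of depth at most two for which $c\,\eps^{-2}\log L$ records are
necessary to obtain Eq.~(\ref{goal}) with probability $3/4$, even for centered
Gaussian records with unit variances. If nothing is known about the
hierarchy, $cN/\eps^2$ records are necessary.}

\prf{Proof} (a) Put $\eps'=\eps/10$ and $\Lambda=(1+\eps')/(1-\eps')$. Run
the construction of Theorem 1 with accuracy $\eps'$ for every hierarchy in
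the list, on the same records. Keep the runs that return a positive definite
matrix. With probability at least $1-N^{-3}$ the true hierarchy returns a
matrix $C^*$ of accuracy $\eps'$. For each ordered pair $A,A'$ of outputs
choose a vector $b$ that maximizes $b^{\top}Ab/b^{\top}A'b$. Measure these
vectors to relative error $\eps'$ on $c\,\eps^{-2}\log(NL)$ fresh records,
with failure probability $N^{-3}$. Select any output $\tilde C$ such that
$b^{\top}\tilde Cb/q(b)\in[\Lambda^{-1},\Lambda]$ for all of them. The matrix
$C^*$ qualifies, and the choice of the vectors gives
$\Lambda^{-2}C^*\preceq\tilde C\preceq\Lambda^2C^*$. This implies
Eq.~(\ref{goal}).

(b) Let $m=\lfloor N/2\rfloor\ge N/3$. To each Varshamov--Gilbert word
associate the group formed by the indices $i\le m$ with $\omega_i=1$ and all
the indices $i>m$. Let the correlation be $\theta/N$ inside this group and
zero elsewhere. These matrices are within $\theta$ of $I$ in operator norm.
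The difference of two of them has Frobenius norm at most $\theta$, and its
block with rows $i\le m$ and columns $j>m$ has norm at least
$\theta/\sqrt{24}>3\eps$. Both claims follow from Eq.~(\ref{fano}). \done

The matrices in part (b) are also one factor models with unequal loadings.
Theorem 1 therefore cannot be extended to arbitrary unknown loadings.

The spectral density is less demanding than Eq.~(\ref{goal}), because it
tolerates errors in a small fraction of the directions. It can be recovered
with no knowledge of the groups, by the single linkage filter associated
with the minimal spanning tree \cite{mst}. Let $\hat C$ be the sample
correlation matrix of all the records and $\hat C^+_{ij}=\max(\hat C_{ij},0)$.
The filtered matrix has unit diagonal and off-diagonal entries
\begin{equation}\label{sl}
\tilde C_{ij}=\max_{i=i_0,i_1,\dots,i_k=j}\ \min_{1\le a\le k}
\hat C^+_{i_{a-1}i_a},
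\end{equation}
where the maximum is over all paths from $i$ to $j$. We denote by $K(A,B)$
the Kullback--Leibler divergence between centered Gaussian laws with
covariance matrices $A$ and $B$, proposed in Ref.~\cite{kl} as a measure of
the quality of a filter. We denote by $\lambda_k(A)$ the ordered eigenvalues.

\stm{Theorem 4} {\it Assume (B), with an arbitrary unknown hierarchy, and
let $T\ge c\log N$. With probability at least $1-N^{-3}$ the matrix
(\ref{sl}) is positive definite and
\begin{equation}\label{dens}
\frac1N\sum_{k=1}^N\log^2\frac{\lambda_k(\tilde C)}{\lambda_k(C)}
\le\frac2N\left[K(C,\tilde C)+K(\tilde C,C)\right]
\le c\sqrt{\frac{\log N}T} .
\end{equation}}

\prf{Proof} Let $\tau=c\sqrt{\log N/T}\le1/2$ and
$\Lambda=(1+\tau)/(1-\tau)$. By Gaussian concentration and a union bound,
with the stated probability the $2\times2$ sample covariance matrix of every
pair of variables lies between $1-\tau$ and $1+\tau$ times the true one. For
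a positive definite $2\times2$ matrix $\Sigma$ with correlation coefficient
$r$,
\[
\inf_{a>0}\frac{(1,-a)\,\Sigma\,(1,-a)^{\top}}{(1,a)\,\Sigma\,(1,a)^{\top}}
=\frac{1-r^+}{1+r^+} .
\]
The sample value of this quantity $z$ is therefore within a factor $\Lambda$
of the true value. The same holds for $1-r^+=2z/(1+z)$, so $1-\hat C^+_{ij}$
is within a factor $\Lambda$ of $1-C_{ij}$.

We now use the stability of single linkage \cite{cm}, in multiplicative form.
The map from $1-\hat C^+$ to $1-\tilde C$ is monotone and homogeneous. It
leaves $1-C$ fixed, because $C_{ij}\ge\min(C_{ik},C_{kj})$. Consequently
\[
\Lambda^{-1}d_{ij}(C)\le d_{ij}(\tilde C)\le\Lambda\,d_{ij}(C),
\qquad0\le i<j\le N ,
\]
where the case $i=0$ holds because both diagonals equal one.

For $0<s<1$ the relation $\tilde C_{ij}>s$ is an equivalence, and its classes
are nested as $s$ varies. Integrating its indicator over $s$ shows that
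$\tilde C$ is hierarchical. Its singletons have positive weights, since
$\tilde C_{ij}<1$ for $i\ne j$. We may thus apply Eq.~(\ref{trace}) both to
$C$ and to $\tilde C$, and we get
\[
\tr(C^{-1}\tilde C)\le\Lambda N,\qquad\tr(\tilde C^{-1}C)\le\Lambda N .
\]
If $\nu_k$ are the eigenvalues of $C^{-1}\tilde C$, it follows that
\[
\sum_k\log^2\nu_k\le\sum_k\left(\nu_k+\nu_k^{-1}-2\right)
=2\left[K(C,\tilde C)+K(\tilde C,C)\right]\le2N(\Lambda-1).
\]
The Hoffman--Wielandt inequality bounds the sum on the left of
Eq.~(\ref{dens}) by $\|\log\tilde C-\log C\|_F^2$. This is at most
$\sum_k\log^2\nu_k$, by the exponential metric increasing property
\cite{bhatia}. \done

In conclusion, when the groups of a degenerate hierarchical factor model are
known, its noise dressing can be removed, to any fixed relative accuracy and
in all directions at once, with a number of independent records that is a
power of $\log N$. The procedure has three steps: (i) build a crude upper
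bound for $C$ from the variances of pairwise differences; (ii) measure
$O(N^2)$ portfolios adapted to this bound and fit nonnegative weights to
them; (iii) use the fit to lower the bound, and repeat. When the groups are
unknown, uniform accuracy requires order $N$ records, while for Gaussian
records single linkage recovers the spectral density of the correlation
matrix as soon as $T\gg\log N$. We have not closed the logarithmic gap
between Eqs.~(\ref{T0}) and (\ref{lower}), and we do not claim that the rate
in Eq.~(\ref{dens}) is optimal. Theorem 1 applies to nested variance
component models wherever they arise, for example in risk models built on an
industry classification and in the study of traits on a known phylogeny.

\end{document}
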